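\documentclass{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{\bf Limits of trust-region radius updates:\\
a complexity barrier on smooth functions and its removal by reversed steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
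With a well-chosen radius, the Newton trust-region method finds an $\eps$-first-order point in $\calO(\eps^{-3/2})$ iterations when the Hessian is Lipschitz continuous. Other second-order methods are now known to reach the exponent $4/3$ when the third derivative is Lipschitz continuous as well. We prove that no radius update can do the same. For every order of smoothness, we construct a function on which \emph{every} monotone sequence of exact trust-region steps needs $\Omega(\eps^{-3/2})$ steps. The radii may be chosen with complete knowledge of the function, and rejected steps are not counted. The best dimension-free complexity over all radius updates is therefore $\Theta(\eps^{-3/2})$, however many derivatives are bounded. The lower bound also covers cubic regularisation with arbitrary weights.

For a positive acceptance threshold and Lipschitz derivatives up to order $p\ge3$, we obtain the lower bound $\Omega(\min\{n^{1-1/p}\eps^{-1-1/p},\eps^{-3/2}\})$ in dimension $n$. For $p=3$, the full barrier thus appears with $\calO(\eps^{-1/4})$ variables. Finally, we show that one extra trial point removes it: if $x_k-3s_k$ is tested whenever $x_k+s_k$ is rejected, an explicit radius update needs only $\eps^{-4/3-o(1)}$ iterations, in any dimension.
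\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the problem
\begin{equation}
\min_{x\in\R^n} f(x),
\end{equation}
for a smooth function $f$ that is bounded below and need not be convex. An algorithm is measured by the number of iterations it takes to reach an \emph{$\eps$-first-order point}, that is, an iterate with $\norm{\nabla f(x_k)}\le\eps$.

\head{The radius update problem.}
A trust-region method minimises a quadratic model over a ball and accepts the resulting step if the objective decreases enough~\cite{CGT00}. Once the model and the acceptance test are fixed, the radius of the ball is the only remaining choice. Rieussec and Bastin~\cite{RB1} study this choice for whole classes of rules, and ask which properties belong to the framework itself and whether the rule influences the worst-case complexity. They show that three structural conditions on the radius imply the bound $\calO(\eps^{-2})$. Second-order and local properties are treated in~\cite{RB2}.

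With exact Hessians, the rule does matter. The classical update can essentially require $\eps^{-2}$ iterations~\cite{CGT10,CGT18}, whereas the radius implicit in cubic regularisation gives $\calO(\eps^{-3/2})$~\cite{NP06,CGT11}. If only the gradient and the Hessian are Lipschitz continuous, the exponent $3/2$ is optimal among all algorithms~\cite{CDHS20}.

\head{Beyond Lipschitz Hessians.}
Many objectives are smoother than this. If the third derivative is Lipschitz continuous, tensor methods need $\calO(\eps^{-4/3})$ evaluations~\cite{BGMST17}. He and Zhang~\cite{HZ26} recently obtained the same bound, up to logarithmic factors and independently of the dimension, with a second-order oracle. The information available to a trust-region method is therefore sufficient for the exponent $4/3$. This raises three questions.
\begin{enumerate}[(i)]
\item Can some radius update turn additional smoothness into a better exponent?
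\item If there is an obstruction, how many variables does it need?
\item Which part of the algorithm has to change to remove it?
\end{enumerate}

\head{Contributions.}
Our main result answers the first question negatively. Fix $p\ge2$, and consider functions whose derivatives of orders $1,\dots,p+1$ and whose initial optimality gap are bounded by one. Theorem~\ref{thm:barrier} gives, for each small $\eps$, one such function on which every sequence of radii leads to $\Omega(\eps^{-3/2})$ successful iterations. No condition is placed on the update, and any step that does not increase $f$ may be accepted.

The mechanism is the following. The multiplier of the subproblem is at least the magnitude of the most negative curvature, and it limits the step in all other directions. We add many shallow cubic wells to a gentle linear slope, and start near the rim of each. A cubic falls steeply on one side of its rim, but the model always selects the other side. A step can use up only one well, and the remaining wells keep the multiplier large.

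For the second question, we make the wells reusable. For a positive acceptance threshold and $p\ge3$, Theorem~\ref{thm:dimension} gives the lower bound
\[
\Omega\bigl(\min\{n^{1-1/p}\,\eps^{-1-1/p},\ \eps^{-3/2}\}\bigr)
\]
in every sufficiently large dimension $n$. The exponent $3/2$ is reached with $\calO(\eps^{-1/4})$ variables if $p=3$, and with $\calO(\eps^{-1/2})$ variables for every $p$.

For the third question, Theorem~\ref{thm:reverse} keeps the model, the subproblem and the acceptance threshold, and adds the trial point $x_k-3s_k$ after a rejection. With a suitable radius update, the complexity drops to $\eps^{-4/3}\exp(\calO(\sqrt{\ln(1/\eps)}))$.

\head{Relation to existing work.}
The closest lower bounds are of two kinds. Cartis, Gould and Toint~\cite{CGT18} obtain the exponent $3/2$ for a class of Newton-type methods with a restricted multiplier, on functions with Lipschitz Hessian. Carmon, Duchi, Hinder and Sidford~\cite{CDHS20} allow any algorithm that accesses $f$ through its derivatives, and obtain $\Omega(\eps^{-(p+1)/p})$ for a Lipschitz $p$th derivative. That exponent tends to one as $p$ grows. By~\cite{HZ26}, no argument valid for all second-order algorithms can give an exponent above $4/3$ when $p\ge3$. Our proofs use the form of the step and hide no information. The use of many saddle directions to delay an algorithm has a precedent in the work of Du et al.~\cite{Du17} on gradient descent.

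Trust-region methods with complexity $\calO(\eps^{-3/2})$ are given in~\cite{CRS17,HH22,Sir26}; see also~\cite{Price26} on adaptivity. Third-order smoothness has been exploited without third derivatives by Nesterov~\cite{Nes21} for convex problems, and by Carmon et al.~\cite{CDHS17} and Hinder~\cite{Hin18} for nonconvex ones. The idea of cancelling the cubic Taylor term by testing opposite directions comes from the negative-curvature steps of~\cite{CDHS17}.

\head{What is new here.}
The contribution lies in Theorems~\ref{thm:barrier} and~\ref{thm:dimension}. To our knowledge, they are the first results to separate the Newton trust-region method, optimised over all radius updates, from general second-order methods on these classes. Proposition~\ref{prop:upper} is classical. The exponent in Theorem~\ref{thm:reverse} is due to~\cite{HZ26}, whose bound has a smaller overhead. What that theorem adds is that one reversed trial point suffices to attain this exponent.

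\head{Outline.}
Section~\ref{sec:setting} describes the algorithm and the sequences it can generate. Section~\ref{sec:barrier} proves the barrier, and Section~\ref{sec:dimension} treats its dependence on the dimension. Section~\ref{sec:reverse} analyses reversed steps, and Section~\ref{sec:conclusion} concludes.

\head{Notation.}
We use the Euclidean norm and the induced norms on matrices and tensors. At a point $x$, we write $g=\nabla f(x)$ and $H=\nabla^2f(x)$, and the decrease predicted for a step $s$ is
\[
\pred(x,s)=-g^\top s-\tfrac12s^\top Hs.
\]
A superscript $+$ marks the value of a quantity after one step. The inequality $y>0$ is understood componentwise. Constants $C_j$, and those hidden in $\calO(\cdot)$, never depend on the dimension or on $\eps$.

\section{Newton trust-region algorithm and its trajectories}\label{sec:setting}

\subsection{Basic algorithm and assumption on the function}

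We study the basic trust-region algorithm of~\cite{CGT00,RB1} with the exact Hessian and exact subproblem solutions.

\head{Algorithm 1} (Newton trust-region method).
\begin{description}[nosep]
\item[Step 0: Initialisation.] Choose $\eta\in[0,1)$ and $x_0\in\R^n$, and set $k=0$.
\item[Step 1: Radius.] Choose $\Delta_k>0$ by any rule.
\item[Step 2: Step computation.] Let $s_k$ be a global maximiser of $\pred(x_k,\cdot)$ on $\norm{s}\le\Delta_k$.
\item[Step 3: Acceptance.] If $f(x_k)-f(x_k+s_k)\ge\eta\pred(x_k,s_k)$, set $x_{k+1}=x_k+s_k$. Otherwise set $x_{k+1}=x_k$. Increase $k$ by one and return to Step 1.
\end{description}

\medskip
We write $T_\eps$ for the first $k$ with $\norm{\nabla f(x_k)}\le\eps$.

\head{Assumption f.Sm($p$)} (smoothness of order $p$).
The function $f$ is infinitely differentiable, $f(x_0)-\inf f\le1$, and $\norm{\nabla^jf(x)}\le1$ for all $x$ and $1\le j\le p+1$.

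\subsection{Trust-region steps}

\begin{definition}\label{def:traj}
A vector $s$ is a \emph{trust-region step} at $x$, with \emph{multiplier} $\lambda$, if
\begin{equation}\label{eq:step}
(H+\lambda I)s=-g,\qquad H+\lambda I\succeq0,\qquad\lambda\ge0.
\end{equation}
It is \emph{$\eta$-acceptable} if $f(x)-f(x+s)\ge\eta\pred(x,s)$. An \emph{$\eta$-trajectory} is a sequence that starts at $x_0$ and moves by $\eta$-acceptable trust-region steps. We denote by $K^\eta_\eps(f,x_0)$ the least number of steps in which some $\eta$-trajectory reaches an $\eps$-first-order point.
\end{definition}

Every global solution of the subproblem in Step 2 satisfies~\eqref{eq:step}~\cite{MS83}. The successful iterations of Algorithm~1 thus form an $\eta$-trajectory, and
\begin{equation}\label{eq:TK}
T_\eps\ge K^\eta_\eps(f,x_0)\ge K^0_\eps(f,x_0)
\end{equation}
for every radius update. This includes randomised updates and updates that know $f$. From~\eqref{eq:step} we also get
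\begin{equation}\label{eq:pred}
\pred(x,s)=\tfrac12s^\top(H+\lambda I)s+\tfrac12\lambda\norm{s}^2\ge0.
\end{equation}

\begin{remark}\label{rem:covered}
Let $h$ be nondecreasing. A nonzero global minimiser $s$ of $-\pred(x,\cdot)+h(\norm{\cdot})$ solves the subproblem with radius $\norm{s}$. A lower bound on $K^0_\eps$ therefore applies to every monotone method that globally minimises a regularised Newton model, whatever the power and the weight of the Euclidean regulariser. In particular, it applies to the accepted iterates of the methods in~\cite{NP06,CGT11,CRS17,HH22,Sir26} when Hessians and subproblem solutions are exact.
\end{remark}

The next result restates the bound of Nesterov and Polyak~\cite{NP06} in terms of the radius.

\begin{proposition}\label{prop:upper}
For every $\eta\in[0,1)$, there is a radius update for which Algorithm~1 satisfies $T_\eps=\calO(\eps^{-3/2})$ under Assumption f.Sm(2).
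\end{proposition}

\begin{proof}
Put $\eta'=\max\{\eta,1/2\}$ and $\sigma=1/(3(1-\eta'))$. Let $\Delta_k$ be the norm of a global minimiser of $-\pred(x_k,s)+\sigma\norm{s}^3/3$. This minimiser satisfies~\eqref{eq:step} with $\lambda=\sigma\Delta_k$~\cite{NP06}, so it minimises the convex quadratic $-\pred(x_k,s)+\lambda\norm{s}^2/2$. By comparison, $s_k$ minimises the same quadratic and has norm $\Delta_k$.

By~\eqref{eq:pred}, $\pred(x_k,s_k)\ge\sigma\Delta_k^3/2$, while the Taylor error is at most $\Delta_k^3/6$. The decrease is therefore at least $\eta'\pred(x_k,s_k)\ge\sigma\Delta_k^3/4$, and the step is accepted. Since $\norm{\nabla f(x_{k+1})}\le(\sigma+\frac12)\Delta_k^2$, each iteration but the last decreases $f$ by a fixed multiple of $\eps^{3/2}$.
\end{proof}

\subsection{Scaling and cut-off functions}

For $A,r>0$, the $\eta$-trajectories of $x\mapsto A\,G(x/r)$ are those of $G$ multiplied by $r$. We may therefore build our examples in convenient units and rescale them afterwards.

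Fix a smooth function $\omega:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The $j$th derivative of $y\mapsto\omega(\norm{y-c}^2/B^2)$ has norm $\calO(B^{-j})$ in every dimension, as one sees by restricting it to lines. Fix also a smooth $1$-Lipschitz function $\varphi$ with $\varphi(t)=t$ on $[-1,1]$ and $\varphi'=0$ outside $[-2,2]$, and put $\varphi_A(t)=A\varphi(t/A)$.

The following observation shows that a cut-off creates no new acceptable steps.

\begin{lemma}\label{lem:cutoff}
Let $G=\chi F$ with $0\le\chi\le1$, and suppose that $G(z)=F(z)<0$. If $G(z^+)\le G(z)-\pi$ for some $\pi\ge0$, then $F(z^+)\le F(z)-\pi$.
\end{lemma}

\begin{proof}
We have $\chi(z^+)F(z^+)<0$, and hence $F(z^+)\le G(z^+)$.
\end{proof}

\section{Worst-case complexity over all radius updates}\label{sec:barrier}

\begin{theorem}[Barrier for all radius updates]\label{thm:barrier}
For every $p\ge2$ there is $c_p>0$ with the following property. Whenever $N=\lfloor c_p\eps^{-3/2}\rfloor\ge1$, there are $f:\R^{N+1}\to\R$ and $x_0$ satisfying Assumption f.Sm($p$) such that
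\[
K^0_\eps(f,x_0)\ge N.
\]
Consequently, for every $p\ge2$ and $\eta\in[0,1)$, the best dimension-free worst-case complexity of Algorithm~1 over all radius updates is $\Theta(\eps^{-3/2})$.
\end{theorem}

\subsection{Construction of the function}

Let $N\ge1$ be an integer, and set
\[
\delta=\frac1{8N},\qquad a_i=\frac54-i\delta\quad(1\le i\le N),\qquad Y=4N^{1/3},\qquad B=4Y.
\]
Thus $9/8\le a_i<5/4$. For $z=(t,y)\in\R\times\R^N$, define
\[
U(y)=\sum_{i=1}^N\Bigl(\frac{y_i^3}{3}-\frac{a_iy_i^2}{2}\Bigr),\qquad F(t,y)=-\varphi_N(t)+U(y).
\]
The $i$th term of $U$ is a well with its rim at $0$ and its bottom at $a_i$. The starting point $z_0$ has $t=0$ and $y_i=(32N)^{-N}$ for all $i$.

The function $F$ is unbounded below. We cut it off outside a tube around the critical points
\[
v_j=(a_1,\dots,a_{j-1},0,\dots,0),\qquad 1\le j\le N,
\]
of $U$. These points satisfy
\begin{equation}\label{eq:dist}
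|j-j'|\le\norm{v_j-v_{j'}}^2\le\tfrac{25}{16}|j-j'|.
\end{equation}
Call $v_j$ a \emph{centre} if $j-1$ is a multiple of $\lceil Y^2\rceil$. By~\eqref{eq:dist}, every $v_j$ lies within $5Y/4$ of a centre. Put
\[
\chi(y)=1-\prod_{\text{centres }v}\Bigl(1-\omega\bigl(\norm{y-v}^2/B^2\bigr)\Bigr),\qquad G(t,y)=\chi(y)F(t,y).
\]

\begin{lemma}\label{lem:reg}
For every $j\ge0$, we have $\norm{\nabla^jG}\le C_jB^{3-j}$ everywhere, with $C_j$ independent of $N$.
\end{lemma}

\begin{proof}
If two centres lie within $\sqrt2B$ of a point, their indices differ by at most $8B^2=128Y^2$, by~\eqref{eq:dist}. Near any point, at most $129$ factors of the product therefore differ from one. It follows that $\norm{\nabla^j\chi}=\calO(B^{-j})$.

At a centre, $|U|\le N$, $\nabla U=0$ and $\norm{\nabla^2U}\le5/4$. Moreover, $U$ is a cubic polynomial with $\norm{\nabla^3U}\le2$. Since $N\le B^3$, we get $\norm{\nabla^jU}=\calO(B^{3-j})$ on the support of $\chi$. Finally, $|\varphi_N^{(j)}|=\calO(N^{1-j})=\calO(B^{3-j})$. The product rule gives the result.
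\end{proof}

\subsection{Dynamics of the trajectories}

In the next lemma, $j$ is the index of the first well that has not yet been used.

\begin{lemma}\label{lem:dyn}
Let $z_0,\dots,z_k$ be a $0$-trajectory of $G$ with $k\le N-1$, and write $z_k=(t,y)$. There is $j\in\{1,\dots,k+1\}$ such that
\begin{enumerate}[(a)]
\item $0\le t\le k$, $y>0$ and $F(z_k)<0$;
\item $y_i\le(32N)^{k-N}$ for $i\ge j$;
\item $y_i\ge1/2$ and $|y_i-a_i|\le2^{\,i+2-j}\,Y$ for $i\le j-2$.
\end{enumerate}
Moreover, $G$ coincides with $-t+U(y)$ in a neighbourhood of $z_k$.
\end{lemma}

\begin{proof}
We first derive the last assertion from (a)--(c). By (a), $U(y)<N$. Each term of $U$ is at least $-a_i^3/6\ge-1/3$ on $[0,\infty)$, so each term is at most $4N/3$. If $y_i\ge4$, the $i$th term is at least $y_i^3/6$, and then $y_i\le2N^{1/3}$. Thus (a) alone implies
\begin{equation}\label{eq:Y}
|y_i-a_i|\le Y\quad\text{for all }i.
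\end{equation}
Using (c) for $i\le j-2$, \eqref{eq:Y} for $i=j-1$ and (b) for $i\ge j$, we obtain
\[
\norm{y-v_j}^2\le\tfrac43Y^2+Y^2+1\le4Y^2.
\]
So $y$ is within $13Y/4<B$ of a centre, and $\chi=1$ near $y$. As $|t|<N$, the last assertion follows.

We now prove (a)--(c) by induction on $k$.

\emph{Base case.} The three properties hold at $z_0$ with $j=1$.

\emph{Induction step.} Suppose that they hold at $z_k$, where $k\le N-2$, and let $\lambda$ be the multiplier of the next step. The Hessian is diagonal. With $D_i=\lambda-a_i+2y_i$, the conditions~\eqref{eq:step} give
\[
\lambda(t^+-t)=1,\qquad D_i\ge0,\qquad D_i(y_i^+-y_i)=y_i(a_i-y_i).
\]
If $D_i=0$, then $y_i=a_i$ and $D_i=\lambda+a_i>0$, which is absurd. Hence $D_i>0$, and
\begin{equation}\label{eq:map}
y_i^+=y_i\,\frac{\lambda+y_i}{D_i},\qquad
y_i^+-a_i=(y_i-a_i)\,\frac{\lambda-a_i+y_i}{\lambda-a_i+2y_i}.
\end{equation}
By (b), $y_j\le1/(32N)=\delta/4$. The inequality $D_j>0$ then yields
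\begin{equation}\label{eq:lambda}
\lambda>a_j-\delta/2>1.
\end{equation}
Therefore $t<t^+<t+1$. Also $y^+>0$ by~\eqref{eq:map}, and $F(z_{k+1})<0$ by Lemma~\ref{lem:cutoff}. This proves (a), and so~\eqref{eq:Y}, at $z_{k+1}$.

Set $j^+=j+1$ if $\lambda\le a_j+\delta$, and $j^+=j$ otherwise. For $i\ge j^+$, this definition and~\eqref{eq:lambda} give $D_i\ge\lambda-a_i\ge\delta/2$. Hence
\[
y_i^+/y_i\le1+a_i/D_i\le1+20N\le32N,
\]
which proves (b).

For $i\le j-2$, we have $y_i\ge1/2$ and $\lambda-a_i>-1/4$. The last fraction in~\eqref{eq:map} thus lies in $(0,1)$, so $y_i^+$ lies between $y_i$ and $a_i$. This proves (c) when $j^+=j$.

If $j^+=j+1$, then $\lambda\le a_i$ for every $i\le j-1$. For $i\le j-2$, the same fraction is now at most $1/2$, as (c) requires. For $i=j-1$, we have $D_i\le2y_i$, so $y_i^+\ge\lambda/2\ge1/2$. The bound required on $|y_i^+-a_i|$ for this index is~\eqref{eq:Y}. The induction is complete.
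\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Choose $c>0$ with $cC_j\le1/2$ for $0\le j\le p+1$, and set $f(x)=cB^{-3}G(Bx)$ and $x_0=z_0/B$. Lemma~\ref{lem:reg} shows that Assumption f.Sm($p$) holds. By Lemma~\ref{lem:dyn}, $\partial_tG=-1$ at the points $z_0,\dots,z_{N-1}$ of any $0$-trajectory of $G$. At the corresponding points for $f$,
\[
\norm{\nabla f}\ge cB^{-2}=\frac{c}{256\,N^{2/3}}.
\]
This exceeds $\eps$ if $c_p<(c/256)^{3/2}$. The final statement follows from~\eqref{eq:TK} and Proposition~\ref{prop:upper}.
\end{proof}

\section{Dependence on the dimension}\label{sec:dimension}

The previous construction spends one variable per iteration. We now let the curvature of each well depend periodically on $t$, so that a used well returns to its rim and can serve again.

\begin{theorem}[Lower bound in dimension $n$]\label{thm:dimension}
Let $p\ge3$ and $\eta\in(0,1)$. There are positive constants $c_p'$, $n_0(\eta)$ and $\eps_0(p,\eta)$ such that, for all $n\ge n_0$ and $\eps\le\eps_0$, some $f:\R^n\to\R$ and $x_0$ satisfy Assumption f.Sm($p$) and
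\[
K^\eta_\eps(f,x_0)\ge c_p'\min\bigl\{n^{1-1/p}\,\eps^{-1-1/p},\ \eps^{-3/2}\bigr\}.
\]
\end{theorem}

\subsection{Construction with reusable wells}

The notation of Section~\ref{sec:barrier} is redefined here, and no attempt is made to optimise the constants. Let $J=1400$. Fix a smooth $2J$-periodic function $w:\R\to[-2,4]$ that is nondecreasing on $[-1,0]$, equal to $4$ on $[0,2]$, nonincreasing on $[2,3]$ and equal to $-2$ on $[3,2J-1]$. Let $W\ge1$ bound $|w'|$ and $|w''|$, and define $b>0$ by $b^2=3\cdot10^5JW$.

For an integer $R$, put $m=150R$, $d=Jm$ and $\alpha=W/(bR)$. Then $500\alpha d=b/4$. We take $R\ge R_0(\eta)$ so large that
\begin{equation}\label{eq:R}
\alpha b\le\tfrac14,\qquad523d<R^2,\qquad d\ge84b^2/\eta.
\end{equation}
There are $d$ wells, arranged in $J$ groups of size $m$. For the well $i=(l,h)$, where $0\le l<J$ and $1\le h\le m$, set
\[
a_i(t)=w(u-2l)+\frac hm,\qquad u=\frac{t}{bR}.
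\]
We call $u$ the \emph{phase}, and say that group $l$ is \emph{at rest} if $u-2l\in[3,2J-1]$ modulo $2J$. We shall use three facts.
\begin{itemize}
\item For all $i$, $-2\le a_i\le5$, $|a_i'|\le\alpha$ and $|a_i''|\le R^{-2}$.
\item In a group at rest, $a_i\le-1$ and $a_i'=0$.
\item At each $t$, the numbers $a_i'(t)$ are all nonnegative or all nonpositive, according to whether $\lfloor u\rfloor$ is odd or even.
\end{itemize}

Let $N\ge R^3$ be a real number and $B=N^{1/3}$. For $z=(t,y)\in\R\times\R^d$, define
\begin{align*}
U(t,y)&=\frac13\sum_iy_i^3-\frac12\,\omega\bigl(\norm{y}^2/R^2\bigr)\sum_ia_i(t)y_i^2,\\
F(t,y)&=-b\,\varphi_{bN}(t)+U(t,y),\qquad G(t,y)=\omega\bigl(\norm{y}^2/B^2\bigr)F(t,y).
\end{align*}
On $\norm{y}\le2B$, the slope and the cubic sum have $j$th derivatives of size $\calO(B^{3-j})$. The remaining term vanishes for $\norm{y}\ge2R$ and has $j$th derivative of size $\calO(R^{2-j})$. Since $B\ge R$, the product rule gives
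\begin{equation}\label{eq:reg2}
\norm{\nabla^jG}\le C_j\bigl(B^{3-j}+R^{2-j}\bigr),\qquad j\ge0.
\end{equation}

Write $V=\sum_iy_i^3$. For $\xi\ge0$, we have $\frac52\xi^2\le\frac16\xi^3+84$ and $\xi^2\le\frac23\xi^3+1$. Therefore
\begin{equation}\label{eq:UV}
V/6-84d\le U\le V+d\qquad\text{whenever }y\ge0.
\end{equation}
We call $z$ \emph{regular} if
\[
1\le t<bN,\qquad y>0,\qquad U(z)\le3d,\qquad F(z)<0.
\]
The starting point $z_0$, given by $t=1$ and $y_i=e^{-1000R}$, is regular. At a regular point, $V\le522d$ and $\norm{y}^2\le523d<R^2$. All cut-offs are thus inactive nearby. With $H_{00}=\partial_t^2G$, it follows that
\begin{equation}\label{eq:slope}
|\partial_tG|\ge b-\tfrac12\alpha\norm{y}^2\ge\tfrac34b>1,\qquad|H_{00}|\le1.
\end{equation}

\subsection{Dynamics of one step}

We first analyse a step under the hypothesis $\lambda\ge3$, and then show that this hypothesis always holds. The component of a step $s$ along $t$ is denoted by $s_0$ in this section.

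\begin{lemma}\label{lem:onestep}
Let $z$ be regular with $t\le b(N-1)$. Let $s$ be an $\eta$-acceptable trust-region step for $G$ at $z$, with multiplier $\lambda\ge3$. Then $z^+=z+s$ is regular, $D_i=\lambda-a_i+2y_i$ is positive for all $i$, and
\begin{equation}\label{eq:onestep}
\frac{b}{2\lambda}\le s_0\le\frac{2b}{\lambda},\qquad\frac{y_i^+}{y_i}\le1+\frac6{D_i}.
\end{equation}
If the group of $i$ is at rest at $z$, then $y_i^+/y_i\le\lambda/(\lambda+1)$.
\end{lemma}

\begin{proof}
Put $q_i=y_i^+-y_i/2$. The rows of the linear system in~\eqref{eq:step} are
\begin{equation}\label{eq:rows}
(\lambda+H_{00})s_0=b+\sum_ia_i'y_iq_i,\qquad D_i(y_i^+-y_i)=y_i(a_i-y_i+a_i's_0).
\end{equation}
The number $D_i$ is a diagonal entry of $H+\lambda I\succeq0$. If it vanished, so would the off-diagonal entry $-a_i'y_i$. Then~\eqref{eq:rows} would give $y_i=a_i$ and $D_i=\lambda+y_i>0$. Hence $D_i>0$, and
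\begin{equation}\label{eq:q}
q_i=\frac{y_i}{D_i}\Bigl(\frac{\lambda+a_i}{2}+a_i's_0\Bigr),\qquad\text{with }\lambda+a_i\ge1.
\end{equation}

\emph{(i) The coordinates remain positive.} Substituting~\eqref{eq:q} in the first row gives
\[
(\lambda+H_{00}-Q)s_0=b+P,\qquad Q=\sum_i\frac{(a_i'y_i)^2}{D_i},\qquad P=\sum_i\frac{a_i'y_i^2(\lambda+a_i)}{2D_i}.
\]
The coefficient of $s_0$ is a Schur complement of $H+\lambda I$, so it is nonnegative. Since the $a_i'$ have a common sign, $Q\le2\alpha|P|$.

We claim that $a_i's_0\ge-1/4$ for all $i$. If the $a_i'$ are nonnegative, then $b+P>0$, so $s_0>0$ and the claim holds. It also holds if they are nonpositive and $s_0\le0$. In the remaining case, $P\le0$ and $b+P\ge0$. Then $Q\le2\alpha b\le1/2$, the coefficient of $s_0$ is at least one, and $s_0\le b$. The claim follows from $\alpha b\le1/4$. By~\eqref{eq:q}, we conclude that $0<q_i<y_i^+$.

\emph{(ii) The step along $t$.} Since $y_iy_i^+\le(1+y_i^3+(y_i^+)^3)/3$, the first row of~\eqref{eq:rows} gives
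\begin{equation}\label{eq:s0}
\bigl|(\lambda+H_{00})s_0-b\bigr|\le\tfrac13\alpha(523d+V^+).
\end{equation}
Lemma~\ref{lem:cutoff} and the Lipschitz property of $\varphi$ give
\begin{equation}\label{eq:energy}
U^+\le U+b|s_0|-\eta\pred(z,s).
\end{equation}
Combining these inequalities with~\eqref{eq:R}, \eqref{eq:UV} and $\lambda+H_{00}\ge2$, we find
\[
\tfrac16V^+-84d\le3d+\tfrac12d+\tfrac1{24}(523d+V^+).
\]
Hence $V^+\le900d$, and the right-hand side of~\eqref{eq:s0} is at most $500\alpha d=b/4$. Therefore
\[
\frac{b}{2\lambda}\le\frac{3b}{4(\lambda+1)}\le s_0\le\frac{5b}{4(\lambda-1)}\le\frac{2b}{\lambda}.
\]
In particular $|a_i's_0|\le1$, and~\eqref{eq:rows} gives the second bound in~\eqref{eq:onestep}. For a group at rest, the same equation gives
\[
\frac{y_i^+}{y_i}\le\frac{\lambda+y_i}{\lambda+1+2y_i}\le\frac{\lambda}{\lambda+1}.
\]

\emph{(iii) The new point is regular.} We have $1\le t^+<bN$, $y^+>0$ and, by Lemma~\ref{lem:cutoff}, $F(z^+)<0$. It remains to show that $U^+\le3d$. If $U\le2d$, this follows from~\eqref{eq:energy} and $bs_0\le b^2\le d$.

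Suppose that $U>2d$. Then $V>d$ by~\eqref{eq:UV}, so $\norm{y}^2\le d^{1/3}V^{2/3}\le V$. For $v=(0,y)$,
\[
g^\top v=2U+V/3\ge V/3,\qquad v^\top(H+\lambda I)v=\sum_iD_iy_i^2\le(\lambda+4)V.
\]
By~\eqref{eq:step}, \eqref{eq:pred} and the Cauchy--Schwarz inequality for $H+\lambda I$,
\[
\pred(z,s)\ge\frac{(g^\top v)^2}{2v^\top(H+\lambda I)v}\ge\frac{V}{18(\lambda+4)}\ge\frac{d}{42\lambda}.
\]
Thus $\eta\pred(z,s)\ge2b^2/\lambda\ge bs_0$ by~\eqref{eq:R}, and~\eqref{eq:energy} gives $U^+\le U\le3d$.
\end{proof}

\subsection{Lower bound on the multiplier}

\begin{lemma}\label{lem:reservoir}
Let $z_0,\dots,z_k$ be an $\eta$-trajectory of $G$ whose steps all satisfy the hypotheses of Lemma~\ref{lem:onestep}. Then every trust-region step at $z_k$ has multiplier at least $3$.
\end{lemma}

\begin{proof}
By~\eqref{eq:onestep}, each earlier step advances the phase by
\begin{equation}\label{eq:phase}
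\frac1{2R\lambda}\le u^+-u\le\frac2{R\lambda}<1.
\end{equation}
Let the phase of $z_k$ lie in $[2L,2L+2)$, with $L$ an integer. We consider only the group $l\equiv L$ modulo $J$, whose wells satisfy $a_i>4$ at $z_k$. Let $k_0\le k$ be the first index with phase at least $2L-1$.

\emph{(i) At $z_{k_0}$, the whole group satisfies $y_i\le e^{-1000R}$.} This is clear if $k_0=0$. The group is at rest for phases in $[2L-2J+3,\,2L-1]$. By Lemma~\ref{lem:onestep} and~\eqref{eq:phase}, a step that starts in this interval satisfies
\[
y_i^+/y_i\le e^{-3/(4\lambda)}\le e^{-3R(u^+-u)/8}.
\]
If the initial phase lies in the interval, the coordinates have only decreased. Otherwise, the steps before $k_0$ that start in the interval advance the phase by at least $2J-5$ in total. At the first of them, $y_i\le\norm{y}<R\le e^R$. The claim follows because $3(2J-5)/8\ge1001$.

\emph{(ii) The steps from $k_0$ to $k$ cannot use up the group.} Call a well \emph{small} if $y_i<e^{-500R}$, and note that $e^{-500R}\le1/(4m)$. Summing over the group, define
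\[
\Phi=\sum_i\min\bigl\{500R,\ \max\{0,\ 1000R+\ln y_i\}\bigr\}.
\]
By (i), $\Phi=0$ at $z_{k_0}$. In one step, only the terms of small wells can increase, each by at most $\min\{500R,\ln(1+6/D_i)\}$.

Let $(l,h^*)$ be the small well with the largest second index, if there is one. For any other small well $(l,h)$,
\[
D_{(l,h)}\ge D_{(l,h^*)}+\frac{h^*-h}{m}-2y_{(l,h^*)}\ge\frac{h^*-h}{2m}.
\]
Using $m^m/m!\le e^m$, we obtain
\[
\Phi^+-\Phi\le500R+\sum_{j=1}^m\ln\frac{13m}{j}\le500R+4m=1100R.
\]
If $\lambda\ge10$, then $D_i\ge\lambda/2$ for all $i$, and the increase is at most $12m/\lambda=1800R/\lambda$. In all cases, therefore, $\Phi^+-\Phi\le11000R/\lambda$.

Between $k_0$ and $k$, the phase advances by at most $3$. By~\eqref{eq:phase}, the sum of $1/\lambda$ over these steps is at most $6R$. At $z_k$, we thus have
\[
\Phi\le66000R^2<75000R^2=500Rm,
\]
so some well $i$ of the group is still small. Any multiplier at $z_k$ satisfies $\lambda\ge a_i-2y_i>3$.
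\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dimension}]
By induction, Lemmas~\ref{lem:onestep} and~\ref{lem:reservoir} show that, along every $\eta$-trajectory of $G$, the point $z_k$ is regular and satisfies $t\le1+2bk/3$ for all $k\le N-1$. By~\eqref{eq:slope}, $\norm{\nabla G(z_k)}>1$ for these $k$.

It remains to rescale. Choose $c\in(0,1]$ with $4cC_j\le1$ for $0\le j\le p+1$, where $C_j$ is as in~\eqref{eq:reg2}. Put $\bar\eps=\eps/c$ and
\[
R=\Bigl\lfloor\min\Bigl\{\frac{n-1}{150J},\ \bar\eps^{\,-\frac{p-2}{2p-2}}\Bigr\}\Bigr\rfloor,\qquad
r=\bar\eps^{\,1/p}R^{-(p-1)/p},\qquad N=\frac1{\bar\eps r}.
\]
For suitable $n_0$ and $\eps_0$, we have $\bar\eps\le1$ and $R\ge R_0(\eta)$. The choice of $R$ gives $r\ge\bar\eps^{1/2}$ and
\[
rR=(\bar\eps R)^{1/p}\le1\le(r^2/\bar\eps)^{1/3}=rB.
\]
In particular $B\ge R$, as the construction requires.

Let $f(x)=cN^{-1}G(x/r)$ and $x_0=rz_0$. For $0\le j\le p+1$, the bound~\eqref{eq:reg2} gives
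\[
\norm{\nabla^jf}\le cC_j\bigl((rB)^{-j}+(rR)^{p+1-j}\bigr)\le\tfrac12,
\]
so Assumption f.Sm($p$) holds. Since $\nabla f(x)=\eps\nabla G(x/r)$, we obtain $K^\eta_\eps(f,x_0)>N-1$. Moreover,
\[
N=R^{1-1/p}\,\bar\eps^{\,-1-1/p},
\]
which is at least a constant multiple of the minimum in the statement.

Finally, $d+1\le n$. We extend $f$ to $\R^n$ as a function that does not depend on the other variables. Trajectories of the extension project onto trajectories of $f$, so the bound is preserved.
\end{proof}

\section{Worst-case complexity with reversed steps}\label{sec:reverse}

In both constructions, long steps fail because they climb a cubic wall. The cubic term is odd, so such a failure indicates descent in the opposite direction. We now show that using this information is enough to reach the exponent $4/3$.

\head{Assumption f.L3} (Lipschitz third derivative).
The function $f$ is three times differentiable and bounded below by $f_{\mathrm{low}}$. Its Hessian satisfies $\norm{\nabla^2f}\le L_1$, and $\nabla^3f$ is Lipschitz continuous with constant $L_3$, where $L_1,L_3>0$.

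\head{Algorithm 2} (Newton trust-region method with reversal).
Take $\eta\in(0,1/4]$ and run Algorithm~1 with one change. If $x_k+s_k$ is rejected but
\[
f(x_k)-f(x_k-3s_k)\ge\eta\pred(x_k,s_k),
\]
set $x_{k+1}=x_k-3s_k$ and call the iteration successful.

\medskip
Each iteration uses one gradient, one Hessian and at most two new function values. It moves the iterate by at most $3\Delta_k$.

\subsection{Two estimates that do not involve the third derivative}

\begin{lemma}\label{lem:reverse}
Under Assumption f.L3, if $\pred(x_k,s_k)\ge L_3\norm{s_k}^4$, then iteration $k$ of Algorithm~2 is successful.
\end{lemma}

\begin{proof}
We drop the index $k$. Put $a=-g^\top s$, $h=\frac12s^\top Hs$ and $\tau=\frac16\nabla^3f(x)[s,s,s]$. Then $a-h=\pred(x,s)$, and $a-2h=\lambda\norm{s}^2\ge0$ by~\eqref{eq:step}. Taylor's theorem gives
\[
E(\theta):=f(x)-f(x+\theta s)\ge a\theta-h\theta^2-\tau\theta^3-\tfrac1{24}L_3\theta^4\norm{s}^4.
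\]
The cubic terms cancel in the combination
\[
27E(1)+E(-3)\ge12(a-h)+12(a-2h)-\tfrac92L_3\norm{s}^4\ge7\pred(x,s).
\]
Hence $\max\{E(1),E(-3)\}\ge\pred(x,s)/4$.
\end{proof}

Let $\psi(x,\Delta)=\max_{\norm{s}\le\Delta}\pred(x,s)$. This quantity is computed from the model alone.

\begin{lemma}\label{lem:compare}
Under Assumption f.L3, if $\norm{x'-x}\le r$ and $\nabla^2f(x')\succeq-\sigma I$ with $\sigma\ge0$, then
\[
f(x)-f(x')\le\tfrac32\psi(x,r)+\tfrac16\sigma r^2+\tfrac1{24}L_3r^4.
\]
\end{lemma}

\begin{proof}
Let $v=x'-x$ and $\phi(\theta)=f(x+\theta v)$. On $[0,1]$, the function $\phi''$ differs from its linear interpolant by at most $\frac12L_3r^4\theta(1-\theta)$. Inserting this in $\phi(1)=\phi(0)+\phi'(0)+\int_0^1(1-\theta)\phi''(\theta)\,d\theta$ gives
\[
f(x)-f(x')\le-g^\top v-\tfrac13v^\top Hv-\tfrac16v^\top\nabla^2f(x')v+\tfrac1{24}L_3r^4.
\]
The first two terms on the right sum to $\frac32\pred(x,\frac23v)$.
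\end{proof}

\subsection{A sweeping radius update}

Given $\eps>0$, set
\[
\Gamma=\max\{e,\ L_1L_3^{-1/3}\eps^{-2/3}\},\qquad\ell=\lceil\sqrt{\ln\Gamma}\,\rceil,\qquad\mu=\lceil e^\ell\rceil.
\]
For each \emph{level} $j=0,\dots,\ell$, define a slope and a radius by
\[
\beta_j=\frac\eps2\Bigl(\frac\eta6\Bigr)^{\ell-j},\qquad r_j=\Bigl(\frac{\beta_0}{L_3}\Bigr)^{1/3}(3\mu)^{-j}.
\]
Level $j$ is \emph{open} at $x$ if $\psi(x,r_j)>\beta_jr_j$, and \emph{closed} otherwise.

\head{Update \textsf{R-sweep}.}
Keep an index $j$, initially equal to $1$. If level $0$ is open at $x_k$, take $\Delta_k=r_0$ and reset $j$ to $1$. Otherwise, increase $j$ by one for as long as level $j$ is closed at $x_k$, and take $\Delta_k=r_j$.

\begin{theorem}[Complexity with reversal]\label{thm:reverse}
Under Assumption f.L3, Algorithm~2 with the update \textsf{R-sweep} is well defined until it reaches an $\eps$-first-order point, and
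\[
T_\eps\le e^{C\sqrt{\ln\Gamma}}\Bigl(1+\bigl(f(x_0)-f_{\mathrm{low}}\bigr)L_3^{1/3}\eps^{-4/3}\Bigr),
\]
where $C$ depends only on $\eta$.
\end{theorem}

\begin{proof}
We consider iterations $k<T_\eps$. Since $\mu^\ell\ge\Gamma$, we have $r_\ell\le\eps/L_1$. A step along the negative gradient then shows that
\[
\psi(x_k,r_\ell)\ge\norm{\nabla f(x_k)}\,r_\ell-\tfrac12L_1r_\ell^2>\beta_\ell r_\ell.
\]
Level $\ell$ is thus open, and the update is well defined.

At any level $j$, we have $\beta_jr_j\ge\beta_0r_j\ge L_3r_j^4$. By Lemma~\ref{lem:reverse}, every iteration at level $j$ is successful and decreases $f$ by at least $\eta\beta_jr_j$.

We claim that a level $j\ge1$ is used at most $\mu$ times between two resets. Otherwise, let $k$ be its first use, so that iterations $k,\dots,k+\mu$ all use level $j$. By the definition of the update, level $j-1$ is closed at $x_k$ and level $0$ is closed at $x_{k+\mu}$. Testing an eigenvector with the favourable sign, we deduce from the latter that $\nabla^2f(x_{k+\mu})\succeq-(2\beta_0/r_0)I$. Also, $\norm{x_{k+\mu}-x_k}\le3\mu r_j=r_{j-1}$. Lemma~\ref{lem:compare} gives
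\[
f(x_k)-f(x_{k+\mu})\le\Bigl(\frac32+\frac13+\frac1{24}\Bigr)\beta_{j-1}r_{j-1}<2\beta_{j-1}r_{j-1}.
\]
But these $\mu$ iterations decrease $f$ by at least $\mu\eta\beta_jr_j=2\beta_{j-1}r_{j-1}$. This contradiction proves the claim.

There are at most $(f(x_0)-f_{\mathrm{low}})/(\eta\beta_0r_0)$ iterations at level $0$, and at most $\ell\mu$ consecutive iterations at the other levels. Therefore
\[
T_\eps\le(\ell\mu+1)\Bigl(1+\eta^{-1}\bigl(f(x_0)-f_{\mathrm{low}}\bigr)L_3^{1/3}\beta_0^{-4/3}\Bigr).
\]
Both $\ell\mu+1$ and $\eps/\beta_0$ are $e^{\calO(\ell)}$, and $\ell\le2\sqrt{\ln\Gamma}$. The result follows.
\end{proof}

\begin{remark}
For $p\ge3$, Assumption f.Sm($p$) implies Assumption f.L3 with $L_1=L_3=1$. Theorem~\ref{thm:reverse} therefore applies to the functions of Theorems~\ref{thm:barrier} and~\ref{thm:dimension} for these $p$. Under Assumption f.L3, no algorithm that accesses $f$ through its derivatives has a dimension-free exponent below $4/3$~\cite{CDHS20}.
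\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have determined the best dimension-free complexity that the radius can give to the Newton trust-region method. It is $\Theta(\eps^{-3/2})$ as soon as the Hessian is Lipschitz continuous, and bounds on further derivatives do not improve it. Since the exponent $4/3$ is attainable with the same derivatives, exact trust-region and regularised Newton methods are suboptimal on smooth nonconvex functions, however their parameter is updated. One reversed trial point closes the gap, up to a subpolynomial factor.

The lower bounds concern monotone methods with exact Hessians, the Euclidean norm and steps satisfying~\eqref{eq:step}. Their starting points are exponentially close to the rims of the wells, and they do not cover truncated Krylov solvers or random perturbations of the iterates. We also do not know whether the dependence on $n$ in Theorem~\ref{thm:dimension} is sharp. In particular, it remains open whether a radius update alone can attain the exponent $4/3$ in each fixed dimension.

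\end{document}
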